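\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor,mdframed}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=violet]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\dual}{\mathsf{dual}}
\newcommand{\cost}{\mathsf{cost}}

\title{A Simpler Primal-Dual Analysis of Monotone Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a simpler proof of the theorem of Chakrabarty and Cote that their primal-dual algorithm for choosing $k$ elements to maximize a monotone submodular function attains a $1-(1-1/k)^k$ fraction of its own dual certificate. The original proof works with the rates of change of the dual variables in a continuous process. Ours compares the current dual solution with a single point that satisfies its tight constraints, and uses only that the objective is linear. We also observe that the algorithm can be run with $O(nk)$ arithmetic operations on $n$ elements.
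\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb{R}$ is \emph{monotone} if adding an element to a set never lowers its value, and \emph{submodular} if the gain from adding a new element never grows as the set grows. Given an evaluation oracle for such an $f$ and an integer $1\le k\le n$, the $k$-MSM problem asks for a set of $k$ elements of largest value. We call this value $\opt$. The greedy algorithm obtains at least $\eta_k\cdot\opt$, where $\eta_k:=1-(1-1/k)^k>1-1/e$~\cite{NWF78}, and no constant above $1-1/e$ is attainable with polynomially many queries~\cite{NW78}.

To certify a better ratio on a particular instance, one needs an upper bound on $\opt$. Chakrabarty and Cote~\cite{CC23} obtain one from the dual of a linear program of Nemhauser and Wolsey~\cite{NW81}. Their algorithm alternates between lowering the cost of a feasible dual solution and picking an element whose dual constraint is tight. Their main theorem says that the final set has value at least $\eta_k$ times the final dual cost. To prove it, they compute the rates at which the expected value, the expected marginals, and the largest expected marginal change, and substitute these into the stopping rule. This suggests a question: \emph{can the guarantee be read off the linear program, with no rates at all?}\smallskip

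We show that it can, for the same algorithm, with the same factor, and under every way of breaking ties. The algorithm picks greedily \emph{among the tight elements}. Hence the usual certificate for a greedy step, though possibly infeasible, satisfies every tight constraint, and a short move towards it is legal. The dual phase has ended, so this move saves nothing, and the certificate must cost at least as much as the current dual solution. This inequality is exactly what the classical analysis of greedy needs. The proof is in Section~\ref{sec:analysis}.

\subsection{Related Works and Other Results}

The closest work is the proof of Theorem~1 in~\cite{CC23}, which is the only earlier proof we know and is itself not long. Both proofs show that each pick closes a $1/k$ fraction of the gap to the dual value, and both then finish as Nemhauser, Wolsey and Fisher~\cite{NWF78} do. Our contribution is the route to that per-round inequality. It removes the three rate equations, the intermediate bound, and the substitutions between them (displays (2)--(5) of~\cite{CC23}), along with the time parameter and the auxiliary variables.

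The ingredients we use are classical. The certificate for a greedy step goes back to~\cite{NWF78}, and bounds of this kind were used to certify individual instances by Minoux~\cite{Min78} and Leskovec et al.~\cite{LKG07}. The fact that only tight constraints restrict a short move underlies the primal-dual method of Dantzig, Ford and Fulkerson~\cite{DFF56}. We describe the dual phase as a line search towards a vertex, a step familiar from Frank and Wolfe~\cite{FW56}. For other instance-wise upper bounds, see Balkanski, Qian and Singer~\cite{BQS21} and, under a knapsack constraint, Zhang, Tang and Tang~\cite{ZTT26}.

The line-search description also lowers the $O(kn^2)$ running time given in~\cite{CC23} to $O(nk)$; see Section~\ref{sec:time}. The proof of the theorem does not depend on this.

\subsection{Technical Preliminaries}

Throughout, $f$ is monotone and submodular and, as in~\cite{CC23}, $f(\emptyset)=0$. We write $f_S(j):=f(S\cup\{j\})-f(S)$, and we write $\delta_S$ for the distribution on subsets of $V$ that puts all its mass on $S$. The following standard inequality serves only to show that dual solutions bound $\opt$.

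\begin{claim}[\cite{NWF78}]\label{clm:nwf}
For all $S,O\subseteq V$, we have $f(O)\le f(S)+\sum_{j\in O}f_S(j)$.
\end{claim}
\begin{proof}
Add the elements of $O$ to $S$ one at a time. By submodularity, adding $j$ gains at most $f_S(j)$. By monotonicity, the final value is at least $f(O)$.
\end{proof}

\section{The Primal-Dual Algorithm under the Cardinality Constraint}

\paragraph{The Dual.} The variables of the dual program in~\cite{CC23} are a real number $\alpha$ and a probability distribution $\tau$ on the subsets of $V$. The program minimizes the linear function
\[
\cost(\alpha,\tau):=k\alpha+\sum_{S\subseteq V}\tau_S f(S)
\]
subject to one constraint per element:
\begin{equation}\label{eq:D}
\alpha~\ge~\sum_{S\subseteq V}\tau_S f_S(j)\qquad\text{for all } j\in V. \tag{D}
\end{equation}
Every feasible solution costs at least $\opt$: apply Claim~\ref{clm:nwf} to an optimal set $O$, average over $S\sim\tau$, and use \eqref{eq:D} for each of the $k$ elements of $O$.

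A distribution $\tau$ stands for the feasible solution $(\alpha,\tau)$ with the smallest $\alpha$ allowed by \eqref{eq:D}. We denote the cost of this solution by $\dual(\tau)$, and we call an element \emph{tight} if its constraint holds with equality there. At least one element is always tight.

\subsection{Primal-Dual Algorithm}

The algorithm of~\cite{CC23} keeps a set $A$ and a distribution $\tau$. In each round it slides $\tau$ towards $\delta_A$ for as long as $\dual(\tau)$ decreases, and then picks greedily among the tight elements.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\begin{algorithmic}[1]
\Procedure{MSM Primal-Dual}{$f,V,k$}
\State $A\gets\emptyset$; \ $\tau\gets\delta_\emptyset$
\For{$k$ rounds}
\State Move $\tau$ to the first minimizer of $\dual$ on the segment from $\tau$ to $\delta_A$. \label{ln:dual}
\State Among the tight elements, let $p$ maximize $f_A(p)$; \ $A\gets A\cup\{p\}$.
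\EndFor
\State \Return $A$ and $\tau$
\EndProcedure
\end{algorithmic}
\end{minipage}}
\end{center}

In~\cite{CC23}, Line~\ref{ln:dual} is written as a motion with velocity $\delta_A-\tau$, which runs while $\dual(\tau)$ strictly decreases. This is the same step. The motion follows our segment, and on the segment $\dual$ is a maximum of $n$ affine functions, so it strictly decreases exactly until its first minimizer.\footnote{If this minimizer is the far endpoint $\delta_A$, the motion reaches it only in the limit, and the pseudocode of~\cite{CC23} has to be read as passing to that limit. This happens for $f(S)=\min(|S|,1)$ and $k=2$. The proof below needs no separate case for it.}
If an element is picked twice, the output can be padded to exactly $k$ elements without lowering its value.

\subsection{Analysis}\label{sec:analysis}

\begin{mdframed}[backgroundcolor=gray!20,topline=false,bottomline=false,leftline=false,rightline=false]
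\begin{theorem}[Chakrabarty and Cote~\cite{CC23}]\label{thm:main}
However ties are broken, {\sc MSM Primal-Dual} outputs a set $A$ and a feasible dual solution $\tau$ such that
\[
f(A)~\ge~\left(1-\left(1-\frac1k\right)^k\right)\cdot\dual(\tau).
\]
\end{theorem}
\end{mdframed}

\begin{proof}
The dual solution is feasible by construction, and its cost never increases. Let $z$ be its final cost. When $p$ is about to be added to $A$, compare the current solution $y=(\alpha,\tau)$ with the point
\[
y':=\big(f_A(p),\,\delta_A\big).
\]
At $y'$, the constraint of $j$ reads $f_A(p)\ge f_A(j)$, which holds for every tight $j$ by the choice of $p$. The other constraints have slack at $y$, so $(1-\varepsilon)y+\varepsilon y'$ is feasible for small $\varepsilon>0$. Its distribution lies on the segment just searched, so it costs at least as much as $y$. Since $\cost$ is linear, so does $y'$. Thus
\begin{equation}\label{eq:key}
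z~\le~\cost(y)~\le~\cost(y')~=~k\,f_A(p)+f(A).
\end{equation}
In words, each pick gains at least $1/k$ of the gap $z-f(A)$. The gap starts at $z$, so after $k$ picks it is at most $(1-1/k)^k z$.
\end{proof}

\subsubsection*{Illustrative Example}

The point $y'$ can be infeasible, which is why the proof moves only a short way towards it. Let $k=2$, and let $f$ be the coverage function of three sets $a,b,c$ of sizes $12,10,7$, where $a$ and $b$ share $4$ points and $c$ is disjoint from both. The first round picks $a$. In the second round, with mass $s$ on $\{a\}$ and $1-s$ on $\emptyset$, the right sides of \eqref{eq:D} are $12-12s$, $10-4s$ and $7$. Hence
\[
\dual=\max\{24-12s,\ 20+4s,\ 14+12s\}.
\]
The search stops at $s=1/4$, where $\alpha=9$ and $\cost(y)=21$. The tight elements are $a$ and $b$, so the algorithm picks $b$, whereas greedy would pick $c$. The point $y'=(6,\delta_{\{a\}})$ violates the constraint $\alpha\ge7$ of $c$. Nevertheless $(1-\varepsilon)y+\varepsilon y'$ is feasible for $0\le\varepsilon\le 2/3$, and $\cost(y')=24\ge21$, as \eqref{eq:key} asserts.

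\subsection{Query and Runtime Analysis}\label{sec:time}

Line~\ref{ln:dual} needs no discretization, because it is a linear program in two variables $\alpha$ and $s$. It minimizes $\cost(\alpha,(1-s)\tau+s\delta_A)$ subject to $0\le s\le1$ and the $n$ constraints \eqref{eq:D} for this pair. The coefficients come from $f(A)$ and the $f_A(j)$, which take $O(n)$ queries, and from the $n+1$ sums $\sum_S\tau_Sf(S)$ and $\sum_S\tau_Sf_S(j)$, which we store.

Megiddo~\cite{Meg84} showed that a linear program with a fixed number of variables and $m$ constraints can be solved deterministically with $O(m)$ arithmetic operations and comparisons. We call his algorithm once to find the least cost, and once more to find the least $s$ attaining that cost. Updating the stored sums and the at most $k$ nonzero entries of $\tau$, and finding $p$, takes $O(n)$ further operations. The $k$ rounds therefore use $O(nk)$ queries and $O(nk)$ operations.

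\subsection{Dual Fitting for the Greedy Algorithm}

If $p$ maximizes $f_A(p)$ over all of $V$, as in the greedy algorithm, then $y'$ is itself feasible. Let $z$ be the least cost of the $k$ points $y'$ that arise during the run. Then $z\le k f_A(p)+f(A)$ in every round, and the last two sentences of the proof above show that greedy obtains at least $\eta_k z$. This is the classical argument of~\cite{NWF78} in dual language, and it gives Theorem~2 of~\cite{CC23}. By itself it does not give Theorem~\ref{thm:main}, where the picks need not be greedy and $y'$ need not be feasible.

\section{Conclusion}

The guarantee of the primal-dual algorithm follows from the classical analysis of greedy and one observation: at the end of a dual phase, the certificate for a greedy step has to satisfy only the tight constraints. The proof asks just two things of the dual phase, namely that it does not raise the cost, and that it ends where moving towards $\delta_A$ brings no improvement. It therefore also covers more thorough dual phases, such as minimizing $\dual$ over all distributions on the sets built so far. We leave open whether a comparison of this kind yields an optimal primal-dual algorithm under a matroid constraint.

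\end{document}
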